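# THE SILVER RATIO IS THE ACCELERATION THRESHOLD OF A WEIGHTED INERTIAL PROJECTION METHOD FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

***Abstract*** – The inertial method of Rather, Ahmad and Namgyal takes its projected step from the midpoint of the current and extrapolated points. We replace the weight 1/2 by any fixed $w\ge0$ and allow arbitrary stepsizes and inertial factors in $[0,1]$. Let $\kappa$ be the condition number of the strongly monotone Lipschitz operator. For $w\le1$ and $\kappa\ge\sqrt3$, one planar example shows that no parameter sequence improves the worst-case factor of gradient projection. For $w<1+\sqrt2$, order $\kappa^2$ iterations per digit of accuracy are necessary. For $w>1+\sqrt2$, periodic parameters attain the optimal order $\kappa$, provided that $\kappa$ is large and the modulus of the constraint mapping is at most a fixed fraction of $1/\kappa$. For $1+\sqrt2<w<3/2+\sqrt2$, constant parameters still require order $\kappa^2$.

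*Keywords – Quasi-Variational Inequality; Inertial Extrapolation; Varying Stepsizes; Lower Bound; Complexity.*

## 1. INTRODUCTION

A variational inequality describes an equilibrium over a fixed convex set. In a quasi-variational inequality (QVI) the set $N(s)$ depends on the unknown $s$, as happens in impulse control and in generalized Nash games. When the operator $M$ is $\xi$-strongly monotone and $\tau$-Lipschitz continuous, the cost of a solution is governed by $\kappa=\tau/\xi$. On a fixed set, gradient projection needs order $\kappa^2$ iterations per digit. The extragradient method needs order $\kappa$ [13], which is optimal [2].

Let $\mathcal N$ be the Lipschitz modulus of the projection onto $N(s)$ with respect to $s$. Noor and Oettli [9] proved unique solvability for $\mathcal N<1-\sqrt{1-\kappa^{-2}}$. Nesterov and Scrimali [8] extended this to $\mathcal N<1/\kappa$ and gave a method with two nested loops. Mijajlović et al. [7] studied the single-loop method
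$$s^{m+1}=(1-\delta_m)s^m+\delta_mP_{N(s^m)}[s^m-\rho M(s^m)].$$
Shehu et al. [11] applied this step at the inertial point $t^m=s^m+\Theta_m(s^m-s^{m-1})$, and Yao et al. [15] studied linear rates for a related scheme. Rather, Ahmad and Namgyal [10] proposed
$$s^{m+1}=(1-\delta_m)t^m+\delta_mP_{N(t^m)}[u^m-\rho M(u^m)],\qquad u^m=\frac{s^m+t^m}{2},$$
with varying stepsizes $\delta_m$, together with a complexity estimate.

The midpoint raises a question: where on the ray from $s^m$ through $t^m$ must $u^m$ lie for inertia to reduce the complexity? We put $u^m=(1-w)s^m+wt^m$ and optimize over all parameter sequences with $0\le\Theta_m\le1$. Let $T_w(\kappa)$ be the resulting worst-case asymptotic number of iterations that reduces the error by the factor $\mathrm e$. For $\mathcal N\le\kappa^{-2}$, which includes the range of [9], we prove the following as $\kappa\to\infty$.

| Weight | $T_w(\kappa)$ |
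|---|---|
| $0\le w\le1$, including [10] and [11] | $(2+o(1))\kappa^2$, as without inertia |
| $1<w<1+\sqrt2$ | order $\kappa^2$, and at most $(3-w+o(1))\kappa^2$ |
| $w=1+\sqrt2$ | between orders $\kappa^{4/3}$ and $\kappa^{5/3}\log\kappa$ |
| $w>1+\sqrt2$ | order $\kappa$ |

In the last case we obtain $O(\kappa/(1-\mathcal N\kappa))$ on the larger range $\mathcal N\le\kappa^{-1}-C_w\kappa^{-2}$.

Two different extrapolations appear in the general inertial Mann algorithm [3]. Evaluating $M$ ahead of the iterate underlies the reflected gradient method [6], where the projected step still starts from $s^m$. The closest lower bounds known to us concern games. Zhang and Wang [16] showed that the best constant heavy-ball momentum is negative and has local complexity $\kappa^{3/2}$. Shugart and Altschuler [12] observed that no scalar stepsize sequence makes the gradient method converge for all monotone operators. They accelerated min-max problems by using negative stepsizes that differ between the players. The ratio $1+\sqrt2$ also occurs, by a different mechanism, in stepsize schedules for convex minimization [1].

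Our contribution is the exact threshold over all parameter sequences. The lower bounds allow adaptive choices. The upper bounds use nonnegative parameters and cover nonlinear operators and moving constraints.

Section 2 collects the preliminaries and Section 3 states the algorithm. Section 4 proves the lower bounds and the acceleration theorem. Section 5 establishes the table, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal G$ be a real Hilbert space, let $M:\mathcal G\to\mathcal G$, and let $N(s)\subseteq\mathcal G$ be nonempty, closed and convex for every $s$. The QVI asks for $s^*\in N(s^*)$ such that
$$\langle M(s^*),t-s^*\rangle\ge0\quad\text{for all }t\in N(s^*).\tag{2.1}$$

**Definition (2.1).** The operator $M$ is $\xi$-strongly monotone and $\tau$-Lipschitz continuous if, for all $s,t$,
$$\langle M(s)-M(t),s-t\rangle\ge\xi\|s-t\|^2,\qquad\|M(s)-M(t)\|\le\tau\|s-t\|.$$
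We write $\sigma=\xi/\tau$ and $\kappa=1/\sigma$. Unless stated otherwise, $\xi>0$. The case $\xi=0$ is monotonicity.

**Definition (2.2).** The mapping $N$ has modulus $\mathcal N$ if
$$\|P_{N(s)}(z)-P_{N(t)}(z)\|\le\mathcal N\|s-t\|\quad\text{for all }s,t,z.$$

Both properties are assumed throughout. A vector $g$ is normal to a closed convex set $C$ at $p\in C$ if $\langle g,y-p\rangle\le0$ for all $y\in C$. This is equivalent to $p=P_C(p+g)$.

The following two lemmas are in substance due to [8]. We include proofs in the form needed here.

**Lemma (2.1).** *If $g$ is normal to $N(s)$ at $p$ and $g'$ is normal to $N(t)$ at $p'$, then*
$$\langle g-g',p-p'\rangle\ge-\mathcal N\|s-t\|\,\|g-g'\|.$$

*Proof.* For $\lambda>0$ put $p_\lambda=P_{N(t)}(p+\lambda g)$. Since $p=P_{N(s)}(p+\lambda g)$, we have $\|p_\lambda-p\|\le\mathcal N\|s-t\|$. The projection inequality and the normality of $g'$ give
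$$\langle g-g',p_\lambda-p'\rangle\ge\lambda^{-1}\langle p_\lambda-p,p_\lambda-p'\rangle.$$
The right side tends to zero as $\lambda\to\infty$. Replacing $p_\lambda$ by $p$ on the left costs at most $\mathcal N\|s-t\|\|g-g'\|$. ∎

**Lemma (2.2).** *If $\mathcal N\kappa<1$, then (2.1) has exactly one solution.*

*Proof.* Let $p$ and $p'$ solve the variational inequalities for $M$ on $N(s)$ and $N(t)$. Lemma (2.1), with $g=-M(p)$ and $g'=-M(p')$, gives $\|p-p'\|\le\mathcal N\kappa\|s-t\|$. Thus $s\mapsto p$ is a contraction. ∎

## 3. Iterative Algorithm

**Iterative Algorithm 3.1.** Fix $w\ge0$ and $s^0=s^1\in\mathcal G$. For $m\ge1$, choose $\Theta_m\in[0,1]$, $\delta_m\in(0,1]$ and $\rho_m>0$, and compute
$$\begin{aligned}t^m&=s^m+\Theta_m(s^m-s^{m-1}),\qquad u^m=(1-w)s^m+wt^m,\\ s^{m+1}&=(1-\delta_m)t^m+\delta_mP_{N(t^m)}[u^m-\rho_mM(u^m)].\end{aligned}$$

Each iteration uses one projection and one evaluation of $M$. The case $w=1/2$ includes every parameter choice permitted in [10]. Put
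$$v^m=s^m-s^{m-1},\qquad a_m=\Theta_m(1-\delta_m+w\delta_m),\qquad b_m=w\Theta_m,$$
and $G_m=u^m-P_{N(t^m)}[u^m-\rho_mM(u^m)]$. The algorithm becomes
$$u^m=s^m+b_mv^m,\qquad v^{m+1}=a_mv^m-\delta_mG_m.\tag{3.1}$$

For the upper bounds, we let the displacements grow geometrically and restart periodically.

**Iterative Algorithm 3.2.** Choose an integer $k\ge1$ and numbers $\Theta\in(0,1]$, $q\ge w\Theta$ and $0<r\le h\le1/9$. If $k\ge2$, assume $w>1$. Put $\alpha_j=q^{j-1}/(1+q+\dots+q^{k-1})$. Run Algorithm 3.1 with $\rho_m=\rho=r/\tau$ and the following parameters, repeated with period $k$:
$$\Theta_1=0,\quad\delta_1=h\alpha_1;\qquad\Theta_j=\Theta,\quad\delta_j=\frac{(q-\Theta)h\alpha_{j-1}}{1+(w-1)\Theta h\alpha_{j-1}}\quad(2\le j\le k).$$

These stepsizes satisfy $0<\delta_j\le h$ and
$$a_jh\alpha_{j-1}+\delta_j=h\alpha_j\qquad(2\le j\le k).\tag{3.2}$$
Write $S_j=\alpha_1+\dots+\alpha_j$. Starting from $d_1=e_1=0$, define
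$$d_j=S_{j-1}+w\Theta\alpha_{j-1},\qquad e_j=a_je_{j-1}+\frac{\delta_j}{h}d_j,\qquad d=\sum_{j=1}^ke_j.\tag{3.3}$$
Note that $0\le d_j\le S_j\le1$. To first order, $d_j$ is the relative position of $u^j$ along the displacement of one cycle, and $d$ is a weighted mean of these positions. Acceleration will follow from $d>1/2$.

**Lemma (3.1).** *Suppose $q=w\Theta$. Put $\pi_1=1$ and $\pi_j=a_j(\pi_{j-1}+q)/q^2$. Then*
$$1-2d=\sum_{j=1}^k\alpha_j^2(2\pi_j-1).$$

*Proof.* For $j\ge2$ we have $d_j=S_j$, so (3.2) gives
$$\alpha_jS_j-e_j=a_j\big(\alpha_{j-1}S_{j-1}-e_{j-1}+q\alpha_{j-1}^2\big).$$
By induction, $\alpha_jS_j-e_j=\alpha_j^2\pi_j$. Now use $1=S_k^2=\sum_j(2\alpha_jS_j-\alpha_j^2)$. ∎

## 4. Main Result

The lower bounds of this section use one problem. Identify $\mathbb R^2$ with $\mathbb C$ and set
$$N(s)=\mathbb C,\qquad M(s)=(\xi-i\omega)s,\qquad\omega=\sqrt{\tau^2-\xi^2}>0.\tag{4.1}$$
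This problem has constants $\xi,\tau$, admits every modulus $\mathcal N\ge0$, and has solution $0$.

**Theorem (4.1).** *Apply Algorithm 3.1 to (4.1), with arbitrary and possibly adaptive parameters. The following hold for all $m\ge1$.*

*(i) If $0\le w\le1$ and $\kappa\ge\sqrt3$, then $|s^{m+1}|^2\ge(1-\kappa^{-2})^m|s^1|^2$.*

*(ii) If $1\le w<1+\sqrt2$, put $\gamma=1-w^2/(1+2w)>0$. If $\gamma\kappa^2>1$, then $|s^{m+1}|^2\ge\big(1-1/(\gamma\kappa^2)\big)|s^m|^2$.*

*(iii) If $w=1+\sqrt2$ and $\kappa\ge5$, then $|s^{m+1}|^2\ge\big(1-15(\kappa^2-1)^{-2/3}\big)|s^m|^2$.*

*Proof.* Put $\nu=\xi/\omega=(\kappa^2-1)^{-1/2}$, $\zeta=1+i\nu$ and $\lambda_m=\delta_m\rho_m\omega$. We often omit the index $m$ and write $+$ for $m+1$. By (3.1),
$$v^+=av+i\lambda\zeta u.$$
Define
$$\Omega_m=\operatorname{Im}(\overline{s^m}v^m)=\operatorname{Im}(\overline{s^{m-1}}v^m),\qquad E_m=|s^m|^2-|s^{m-1}|^2+2\nu\Omega_m.$$
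Then $E_1=\Omega_1=0$, and
$$E=2\langle v,\zeta s\rangle-|v|^2,\qquad E^+=2\langle v^+,\zeta s\rangle+|v^+|^2.$$
The vector $v^+-av$ is orthogonal to $\zeta u=\zeta s+b\zeta v$, and $\langle v,\zeta v\rangle=|v|^2$. Therefore
$$\begin{aligned}E^+&=aE+|v^+|^2-2b\langle v^+,\zeta v\rangle+(a+2ab)|v|^2\\&=aE+|v^+-b\zeta v|^2+(a+2ab-b^2|\zeta|^2)|v|^2.\end{aligned}\tag{4.2}$$

(i) Here $0\le b\le a\le1$ and $\nu^2\le1/2$. Hence $a+2ab\ge3b^2\ge b^2|\zeta|^2$, and $E_m\ge0$ by induction. Equivalently, $|v-\zeta s|\le|\zeta||s|$, so
$$\operatorname{Re}(\zeta\bar sv)\ge(\operatorname{Re}\zeta^2-|\zeta|^2)|s|^2=-2\nu^2|s|^2.$$
It follows that
$$\Omega^+=a\Omega+\lambda\operatorname{Re}(\zeta\bar su)\ge a\Omega+\lambda(1-2b\nu^2)|s|^2.$$
Thus $\Omega_m\ge0$ for all $m$.

Fix a horizon $n$. Put $\ell_{n+1}=0$ and, going backwards, $\ell_m=a_m(1+\ell_{m+1})\ge b_m$. Let $y^m=s^m+\ell_mv^m$, a finite-horizon version of the usual auxiliary sequence for momentum methods [5]. Then $y^1=s^1$, $y^{n+1}=s^{n+1}$, and
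$$y^+=y+i\mu\zeta u,\qquad\mu=(1+\ell_{m+1})\lambda_m>0.$$
Since $\operatorname{Im}(\bar uy)=(\ell-b)\Omega\ge0$, we have
$$\langle y,i\zeta u\rangle=\operatorname{Im}(\bar uy)-\nu\operatorname{Re}(\bar uy)\ge-\nu|u||y|.$$
Consequently,
$$|y^+|^2\ge|y|^2-2\mu\nu|u||y|+\mu^2|\zeta|^2|u|^2\ge(1-\nu^2/|\zeta|^2)|y|^2.$$
As $\nu^2/|\zeta|^2=\kappa^{-2}$, iteration proves (i).

(ii) For $w\ge1$ we have $a\ge\Theta_m\ge\Theta_m^2$. Hence $a+2ab\ge(1+2w)\Theta_m^2=b^2/(1-\gamma)$. Completing the square in $b|v|$ in (4.2) gives
$$E^+\ge aE+c|v^+|^2,\qquad c=1-(1-\gamma)|\zeta|^2=\nu^2(\gamma\kappa^2-1)>0.$$
By induction $E^+\ge c|v^+|^2$, and therefore
$$|s|^2\le|s^+|^2+2\nu|s^+||v^+|-c|v^+|^2\le(1+\nu^2/c)|s^+|^2.$$
This is (ii).

(iii) Now $w^2=1+2w$ and $\nu\le1/4$. Put
$$\Gamma=a+2ab-b^2,\qquad\phi=v^+-b\zeta v,\qquad H=E+2\nu^2|v|^2.$$
We have $\Gamma=a-\Theta_m^2+2b(a-\Theta_m)\ge a-\Theta_m^2\ge0$, so $2a\le2\Gamma+b^2/2$. Also $b|v|\le|v^+|+|\phi|$, so $b^2|v|^2\le\frac43|v^+|^2+4|\phi|^2$. Thus (4.2) gives
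$$\begin{aligned}H^+&=aH+|\phi|^2+2\nu^2|v^+|^2+\big(\Gamma-\nu^2(b^2+2a)\big)|v|^2\\&\ge aH+(1-6\nu^2)|\phi|^2+(1-2\nu^2)\Gamma|v|^2.\end{aligned}$$
By induction, $H\ge0$ and $H^+\ge|\phi|^2/2$.

There is nothing to prove if $|s^+|\ge|s|$. Otherwise rescale so that $|s|=1$, and put $y=|v^+|\le2$. The definition of $H^+$ gives $H^+\le|s^+|^2-1+3\nu y$. Hence
$$1-|s^+|^2\le3\nu y,\qquad|\phi|^2\le6\nu y.$$
From $H\ge0$ we get $\langle v,\zeta s\rangle\ge0$, and so $\langle\zeta v,s\rangle\ge-2\nu|v|$. Since $|s+v^+|\le|s|$,
$$y^2\le-2\langle v^+,s\rangle\le2|\phi|+4\nu b|v|\le3|\phi|+4\nu y\le11\sqrt{\nu y}.$$
Thus $y\le5\nu^{1/3}$ and $1-|s^+|^2\le15\nu^{4/3}$. ∎

**Remark (4.1).** Part (i) is exact. The choice $\Theta_m=0$, $\delta_m=1$, $\rho_m=\xi/\tau^2$ contracts squared errors by $1-\kappa^{-2}$ on every problem with a fixed set. For $\kappa\ge\sqrt3$, no tuning of the methods in [10, 11] improves this factor at any horizon.

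The converse requires a different argument, because the projection residual need not be monotone. Up to a linear term, the function $U$ below is Fukushima's regularized gap function [4] plus half the squared distance to the solution. This combination is known from continuous-time projection dynamics; see [14]. We add a multiple of the squared residual to cancel the leading discretization error caused by the projection.

**Lemma (4.1).** *There is an absolute constant $K\ge1$ with the following property. Let $\xi\ge0$, let $s^*$ solve (2.1), and run Algorithm 3.2 with $\mathcal N\le\min\{\sigma,h\}$. Put $F(x)=x-P_{N(s^*)}[x-\rho M(x)]$. For every $\beta\in[0,1]$ there is a function $V$ satisfying*
$$\tfrac h4\|x-s^*\|^2\le V(x)\le(\tfrac12+6h)\|x-s^*\|^2\tag{4.3}$$
*such that every cycle, leading from $x$ to $x^+$, obeys*
$$V(x^+)\le V(x)-A\|x-s^*\|^2-(d+\beta-\tfrac12-Kh)h^2\|F(x)\|^2,\tag{4.4}$$
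*where*
$$A=hr(\sigma-\mathcal N)-\beta h^2r^2-Kh^{-1}(\mathcal N+r\sigma)^2.$$
*All iterates of the cycle lie within $6\|x-s^*\|$ of $s^*$.*

*Proof.* **Step 1: the function $V$.** Translate so that $s^*=0$. Put $C=N(0)$, $z^*=-\rho M(0)$ and $B(x)=\rho(M(x)-M(0))$. Then $z^*$ is normal to $C$ at $0$, and $B$ is $r\sigma$-strongly monotone and $r$-Lipschitz. The function
$$f(z)=\tfrac12\operatorname{dist}(z+z^*,C)^2-\tfrac12\|z^*\|^2-\langle z^*,z\rangle$$
is convex, with 1-Lipschitz gradient $\nabla f(z)=z-P_C(z+z^*)$. Let $n(x)=\nabla f(x-B(x))$. Then $F=B+n$. The maps $n$ and $F$ vanish at $0$ and have Lipschitz constants at most 2 and 3. Define
$$U(x)=\tfrac12\|x\|^2+\tfrac12\|B(x)\|^2-f(x-B(x)),\qquad V(x)=U(x)+\tfrac h2\|F(x)\|^2+\beta h\|x\|^2.$$

Write $z=x-B(x)$ and $p=P_C(z+z^*)=x-F(x)$. Then $z=n(x)+p$ and $f(z)=\frac12\|n(x)\|^2-\langle z^*,p\rangle$. Normality at $0$ and at $p$ gives $0\le-\langle z^*,p\rangle\le\langle n(x),p\rangle$. Since $U(x)=\frac12\|z\|^2+\langle x,B(x)\rangle-f(z)$, we obtain
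$$\tfrac12\|x-F(x)\|^2\le U(x)\le\tfrac12(1+r^2)\|x\|^2.$$
This implies (4.3).

**Step 2: positions in a cycle.** Number the steps of the cycle $1,\dots,k$, and put
$$g=F(x),\qquad R=\|g\|+h^{-2}(\mathcal N+r\sigma)\|x\|.$$
All constants in the $O(\cdot)$ terms of this proof are absolute.

By (3.1) and (3.2), $v^{j+1}$ equals $-h\alpha_j$ times a convex combination of $G_1,\dots,G_j$. Hence $u^j-x$ equals $-hd_j$ times a convex combination of earlier $G_i$. The same holds for $s^j-x$ and $t^j-x$, with coefficients at most $d_j$. Moreover,
$$x^+=x-h\sum_jc_jG_j,\qquad c_j\ge0,\quad\sum_jc_j=1,\quad\sum_jc_jd_j=d.$$
The last identity holds because $-he_j$ satisfies the recursion for $v^{j+1}$ with $G_j$ replaced by $d_j$.

Suppose $\|G_i\|\le2R$ for $i<j$. Then $s^j,t^j,u^j$ lie within $2hR$ of $x$, and
$$\|G_j-F(u^j)\|\le\mathcal N\|t^j\|\le3h^2R,\qquad\|G_j-g\|\le9hR\le R.\tag{4.5}$$
By induction these bounds hold throughout the cycle. Since $2hR\le5\|x\|$, the last assertion of the lemma follows. We also obtain
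$$u^j=x-hd_jg+O(h^2R),\qquad x^+=x-hg+O(h^2R).\tag{4.6}$$
Because $r\le h$, both $B(u^j)$ and $B(x^+)$ equal $B(x)+O(h^2R)$.

**Step 3: monotonicity.** The vector $G_j-B(u^j)+z^*$ is normal to $N(t^j)$ at $u^j-G_j$. Compare it with $z^*$ by Lemma (2.1):
$$\begin{aligned}\langle G_j,u^j-G_j+B(u^j)\rangle&\ge r\sigma\|u^j\|^2-\mathcal N\|t^j\|\big(r\|u^j\|+\|G_j\|\big)\\&\ge r(\sigma-\mathcal N)\|x\|^2-O(h^2R^2).\end{aligned}\tag{4.7}$$
The second line uses Step 2 and $(\mathcal N+r\sigma)\|x\|\le h^2R$.

By convexity of $f$, the function
$$\psi(\lambda)=\langle g,\nabla f(z)-\nabla f(z-\lambda hg)\rangle$$
is nondecreasing. By (4.6) and $d_j\le1$,
$$\langle g,n(x)-n(u^j)\rangle=\psi(d_j)+O(h^2R^2)\le\psi(1)+O(h^2R^2).$$
Furthermore, (4.5) and (4.6) give
$$x-n(x)-\big(u^j-G_j+B(u^j)\big)=hd_jg-\big(n(x)-n(u^j)\big)+O(h^2R).$$
This vector is $O(hR)$. Take its inner product with $G_j=g+O(hR)$ and add (4.7):
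$$\langle G_j,x-n(x)\rangle\ge r(\sigma-\mathcal N)\|x\|^2+hd_j\|g\|^2-\psi(1)-O(h^2R^2).\tag{4.8}$$

**Step 4: the three increments.** Put $\Delta=x^+-x$ and $\Delta_B=B(x^+)-B(x)$. Convexity of $f$ gives
$$U(x^+)-U(x)\le\langle x-n(x),\Delta\rangle+\tfrac12\|\Delta\|^2+\langle g,\Delta_B\rangle+\tfrac12\|\Delta_B\|^2.$$
We have $g=-\Delta/h+O(hR)$, $\langle\Delta,\Delta_B\rangle\ge0$ and $\Delta_B=O(h^2R)$. The last two terms are therefore at most $O(h^3R^2)$. By (4.8),
$$U(x^+)-U(x)\le-hr(\sigma-\mathcal N)\|x\|^2-(d-\tfrac12)h^2\|g\|^2+h\psi(1)+O(h^3R^2).\tag{4.9}$$

Next, $F(x^+)-g=\nabla f(z-hg)-\nabla f(z)+O(h^2R)$, and this vector is $O(hR)$. Hence
$$\tfrac h2\big(\|F(x^+)\|^2-\|g\|^2\big)=-h\psi(1)+O(h^3R^2).\tag{4.10}$$

Finally, (4.7) and $\mathcal N\le\sigma$ imply
$$\langle G_j,x\rangle\ge\|G_j\|^2-\langle G_j,B(x)\rangle-O(hR^2)\ge\tfrac12\|g\|^2-\tfrac12r^2\|x\|^2-O(hR^2).$$
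Thus
$$\beta h\big(\|x^+\|^2-\|x\|^2\big)\le-\beta h^2\|g\|^2+\beta h^2r^2\|x\|^2+O(h^3R^2).\tag{4.11}$$
Add (4.9)–(4.11). The terms containing $\psi(1)$ cancel, and
$$h^3R^2\le2h^3\|g\|^2+2h^{-1}(\mathcal N+r\sigma)^2\|x\|^2$$
gives (4.4). ∎

**Theorem (4.2).** *Let $w>1+\sqrt2$. There are data $k,\Theta,q,h,r$ for Algorithm 3.2, with $\Theta<1$, and positive constants $C_w,C'_w,c_w$, all depending only on $w$, such that the following holds. For every QVI with $\mathcal N\le\kappa^{-1}-C_w\kappa^{-2}$ and every starting point,*
$$\|s^m-s^*\|\le C'_w\exp\big(-c_w(\kappa^{-1}-\mathcal N)m\big)\|s^1-s^*\|.$$

*Proof.* The solution exists by Lemma (2.2). Since $w(w-2)>1$, we can choose $\Theta\in[1/2,1)$ with $\Theta w(w-2)>1$. Put $q=w\Theta>1$.

As $h\to0$, we have $a_j\to\Theta$ for $j\ge2$. The numbers $\pi_j$ of Lemma (3.1) therefore tend to those given by
$$\pi_1^0=1,\qquad\pi_j^0=\Theta(\pi_{j-1}^0+q)/q^2.$$
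This recursion converges to $\Theta q/(q^2-\Theta)$, which is less than $1/2$ precisely because $\Theta w(w-2)>1$. Since $q>1$, we can fix $k$ with
$$\sum_{j=1}^kq^{2(j-1)}(2\pi_j^0-1)<0.$$
Lemma (3.1) now gives $\lim_{h\to0}d>1/2$. Fix $h\le1/9$ with $d-\frac12-Kh>0$, and set $r=h$, $\beta=0$ and $C_w=8Kh^{-3}$.

The hypothesis implies $\mathcal N\le\sigma\le1/C_w\le h$. Lemma (4.1) therefore applies, with
$$A\ge h^2(\sigma-\mathcal N)-4Kh^{-1}\sigma^2\ge\tfrac12h^2(\sigma-\mathcal N).$$
Since $V(x)\le2\|x-s^*\|^2$, each cycle multiplies $V$ by at most $1-h^2(\sigma-\mathcal N)/4$. The conclusion follows from (4.3) and the bound on the iterates within a cycle. ∎

**Remark (4.2).** The proof also works with $\Theta=1$. For $w=q=5/2$, a cycle of length $k=4$ then suffices. As $h\to0$, its stepsizes approach the proportions $8:12:30:75$, and $d\to0.5074\ldots$.

Just above the threshold, varying the parameters is essential.

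**Theorem (4.3).** *Let $1\le w<3/2+\sqrt2$, put $\bar\gamma=1-2(\sqrt w-1)^2>0$, and fix $c>1/\bar\gamma$. If $\kappa$ is sufficiently large in terms of $w$ and $c$, then Algorithm 3.1 with any constant parameters, applied to (4.1) with $s^1\ne0$, satisfies*
$$\limsup_{m\to\infty}|s^m|^{2/m}\ge1-c\kappa^{-2}.$$

*Proof.* Use the notation of Theorem (4.1) and put $\varepsilon=c\kappa^{-2}$. We may assume $\varepsilon\le1/6$ and $\nu\le1/4$. Note that $b\le wa$ and $b<3$. The characteristic polynomial is
$$\chi_\lambda(z)=(z-1)(z-a)-i\lambda\zeta\big((1+b)z-b\big).$$
Let its roots satisfy $|z_1|\ge|z_2|$. We have $s^{m+1}-z_2s^m=z_1^m(1-z_2)s^1$ and $\chi_\lambda(1)\ne0$. It therefore suffices to prove $|z_1|^2\ge1-\varepsilon$.

Since $|1-z_1||1-z_2|\ge\lambda$ and $\operatorname{Re}(z_1+z_2)=1+a-(1+b)\lambda\nu$,
$$|z_1|^2+|z_2|^2=|1-z_1|^2+|1-z_2|^2+2\operatorname{Re}(z_1+z_2)-2\ge2a.$$
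This settles the case $a\ge1-\varepsilon$.

Let $a<1-\varepsilon$. Keep $a,b$ fixed, and suppose that $\chi_\lambda$ has a root $z$ with $|z|^2=1-\varepsilon$ for some $\lambda\ge0$. Apply (4.2) to the consecutive points $1,z,z^2$. Put $y=|z-1|$. Then
$$E=-\varepsilon+2\nu\operatorname{Im}z,\qquad E^+=|z|^2E,\qquad2\langle z,\zeta\rangle=2-y^2+E.$$
With $D=1-a-\varepsilon+by^2>0$, identity (4.2) becomes
$$DE=y^2\big(1+a-2b(1-a)-\varepsilon+by^2\big).$$
Direct expansion shows that
$$1+a-2wa(1-a)=\bar\gamma(1-a)+X,\qquad X=2\big(1-\sqrt w(1-a)\big)^2.$$
Hence $DE\ge y^2(\bar\gamma D+X-\varepsilon)$. If $a\ge2/3$, then $X>1/3>\varepsilon$. If $a<2/3$, then $D\ge1/6$. In both cases $E\ge(\bar\gamma-6\varepsilon)y^2$. For large $\kappa$ this gives
$$\varepsilon\le2\nu y-(\bar\gamma-6\varepsilon)y^2\le\frac{\nu^2}{\bar\gamma-6\varepsilon},$$
contradicting $c\bar\gamma>1$.

Thus no root meets the circle $|z|^2=1-\varepsilon$ as $\lambda$ varies. At $\lambda=0$ the root $1$ lies outside this circle. By continuity, one root lies outside it for every $\lambda>0$. ∎

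The number $1+\sqrt2$ also decides whether strong monotonicity can be dropped.

**Corollary (4.1).** *Fix $w\ge0$ and $\tau>0$. Consider all solvable finite-dimensional variational inequalities with a fixed set and a monotone $\tau$-Lipschitz operator. Some parameter sequence makes Algorithm 3.1 converge to a solution on all these problems, from every starting point, if and only if $w>1+\sqrt2$.*

*Proof.* If $w\le1+\sqrt2$, the proof of Theorem (4.1) shows that $a+2ab\ge b^2$. Take $\xi=0$ in (4.1). Then $\nu=0$, and (4.2) shows that $|s^m|$ is nondecreasing.

If $w>1+\sqrt2$, use the parameters of Theorem (4.2), and apply Lemma (4.1) with $\sigma=\mathcal N=\beta=0$. The starting points of the cycles are bounded, and $F$ tends to zero along them. They therefore have a cluster point that is a solution. The function $V$ associated with this solution is nonincreasing and tends to zero along a subsequence. Hence the whole sequence converges. ∎

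## 5. Complexity bound of the algorithm

Consider all QVIs in real Hilbert spaces with constants $\xi,\tau$ and modulus $\mathcal N\le\kappa^{-2}$. Define
$$\varrho_w(\kappa)=\inf\ \sup\ \limsup_{m\to\infty}\|s^m-s^*\|^{1/m},\qquad T_w(\kappa)=\frac1{\log(1/\varrho_w(\kappa))}.$$
The infimum is over the parameter sequences of Algorithm 3.1. The supremum is over problems and starting points.

**Theorem (5.1).** *Fix $w\ge0$. As $\kappa\to\infty$, the following hold, with positive constants $c,C$ depending only on $w$.*

*(i) If $w\le1$, then $T_w(\kappa)=(2+o(1))\kappa^2$.*

*(ii) If $1<w<1+\sqrt2$, then*
$$\Big(2-\frac{2w^2}{1+2w}-o(1)\Big)\kappa^2\le T_w(\kappa)\le(3-w+o(1))\kappa^2.$$

*(iii) If $w=1+\sqrt2$, then $c\kappa^{4/3}\le T_w(\kappa)\le C\kappa^{5/3}\log\kappa$.*

*(iv) If $w>1+\sqrt2$, then $\kappa-1\le T_w(\kappa)\le C\kappa$.*

*Proof.* Theorem (4.1) gives the lower bounds in (i)–(iii), and Theorem (4.2) gives the upper bound in (iv).

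The lower bound in (iv) is of a standard kind; compare [2]. On $\ell^2$, take no constraints and
$$M(x)_j=\xi x_j+\tfrac\omega2(x_{j+1}-x_{j-1})\qquad(j\ge1),$$
with the convention $x_0=1$. Its linear part is $\xi I$ plus a skew operator of norm at most $\omega$, so it has constants $\xi,\tau$. Its zero is $(\theta^j)_{j\ge1}$, where $\theta=\sqrt{(\kappa-1)/(\kappa+1)}$. Starting from zero, $s^{m+1}$ is supported on the first $m$ coordinates. Hence $\varrho_w\ge\theta$ and $T_w\ge\kappa-1$.

For the remaining upper bounds, use Lemma (4.1) with $\mathcal N=\sigma^2$. Whenever $d+\beta\ge\frac12+Kh$ and $A>0$, it gives
$$T_w(\kappa)\le k(1+12h)/A.\tag{5.1}$$

Fix $k,\Theta,q$ such that $d_*=\lim_{h\to0}d<1/2$. For small fixed $h$, take $\beta=\frac12-d+Kh$ and $r=\sigma/(2\beta h)$. These choices are admissible for large $\kappa$, and $A=(1+o(1))\sigma^2/(4\beta)$. Letting first $\kappa\to\infty$ and then $h\to0$ in (5.1), we obtain
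$$\limsup_{\kappa\to\infty}T_w(\kappa)/\kappa^2\le2k(1-2d_*).$$
For (i), take $k=1$, so that $d_*=0$. For (ii), take $k=2$, $\Theta=1$ and $q=3$. Then $d_2=(1+w)/4$ and $\delta_2/h\to1/2$, so $d_*=(1+w)/8$.

For (iii), take $\Theta=1$, $q=w$, $r=h$ and $k=1+\lceil\log_w(1/h)\rceil$. For $j\ge2$ we have $1\le a_j\le1+2h$, and induction gives $0\le\pi_j\le1$. Since $w^2=1+2w$,
$$\pi_j-\tfrac12\le w^{-2}(\pi_{j-1}-\tfrac12)+2h.$$
Thus $2\pi_j-1\le w^{-2(j-1)}+5h$. By Lemma (3.1) and $k\le w^{k-1}$,
$$1-2d\le k\alpha_1^2+5h\le w^{-(k-1)}+5h\le6h.$$
We may therefore take $\beta=(K+3)h$. Choose $h^3=\sigma/(4K+12)$. Then $A=(\frac34-o(1))h^2\sigma$, and (5.1) gives $T_w(\kappa)=O(\kappa^{5/3}\log\kappa)$. ∎

## 6. CONCLUSION

For inertial factors in $[0,1]$ and modulus $\mathcal N\le\kappa^{-2}$, the weighted inertial projection method attains the optimal order $\kappa$ if and only if $w>1+\sqrt2$. The midpoint lies in the range $w\le1$, where even the leading constant of gradient projection cannot be improved. For $1+\sqrt2<w<3/2+\sqrt2$, passing from constant to periodic parameters removes a full factor of $\kappa$ from the complexity. We have not determined the exact order at the single weight $w=1+\sqrt2$, or the best leading constant for $1<w<1+\sqrt2$.
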